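\documentclass[leqno]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\block}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\sss}{{\small SSS}}
\newcommand{\ugs}{\textsc{Ugs}}

\begin{document}

\title{\Large Uniform $k$-subgraph sampling in $\mathrm{poly}(k)$ time per sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random connected $k$-node subgraphs are a standard tool for describing a large graph, and applications need many of them.
We study the cost of one such sample once the graph has been preprocessed.
The recursive sampler of Matsuno and Gionis takes time $k^{\bigO(k)}(\Delta\log n)^{k-3}$ on a graph with $n$ nodes, $m$ edges and maximum degree $\Delta$, and Bressan reduced this to $k^{\bigO(k)}\log\Delta$.
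We remove the exponential dependence on $k$ from the sampling phase.
Our method, \emph{sketched subgraph sampling} (\sss), builds an index in expected time $k^{\bigO(k)}(n+m)\log(n/\delta)$.
With probability at least $1-\delta$, the index then supplies an unlimited number of independent, exactly uniform samples, in expected time $\bigO(k^5\log k)$ each.
At the same cost it samples uniformly among the subgraphs that contain any prescribed node.
We also prove that an exact sampler whose preprocessing makes at most $m/10$ queries to the graph needs $\Omega(k^2 2^k)$ queries per sample.
\end{abstract}

\section{Introduction}

Small connected subgraphs are among the most widely used descriptors of a network.
Their frequencies reveal recurring motifs in biological data~\cite{milo} and serve as features for graph classification~\cite{kernels}.
A graph with $n$ nodes can have $\binom nk$ connected induced subgraphs on $k$ nodes, called \emph{$k$-subgraphs} or \emph{graphlets}, so these frequencies are estimated from uniform samples.
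The number of possible patterns grows quickly with $k$, and so does the number of samples needed to see the rare ones.
It is therefore natural to preprocess the graph once and to make each sample as cheap as possible.

We begin from the work of Matsuno and Gionis~\cite{mg}, who obtain a $k$-subgraph recursively from samples of $(k-1)$-subgraphs.
Their fastest method, {\small RSS}+, returns an approximately uniform sample in time
\[
\bigO\bigl(c^{k-3}k^2((k-1)!)^2\Delta^{k-3}(\ln n)^{k-3}\bigr),
\]
where $\Delta$ is the maximum degree and $c$ is a constant.
Bressan~\cite{ugs} then removed almost all dependence on the graph.
His algorithm \ugs\ preprocesses a graph with $m$ edges in time $\bigO(nk^2\log k+m)$ and returns exactly uniform samples in expected time $k^{\bigO(k)}\log\Delta$ each.

What remains is the factor $k^{\bigO(k)}$, which is paid again for every sample.
Some superpolynomial cost is unavoidable: when $k$ is part of the input, even approximate sampling is impossible in polynomial time unless $\mathrm{RP}=\mathrm{NP}$~\cite{hardness}.
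We show that this cost has to be paid only once.
After a preprocessing phase that is near-linear in the size of the graph, each sample takes time polynomial in $k$ and independent of the graph.
To our knowledge, no earlier sampler with near-linear preprocessing achieves even $2^{o(k)}$ time per sample.

In detail, we prove the following.
\begin{itemize}
\item We give a sampler, \sss, with expected preprocessing time $k^{\bigO(k)}(n+m)\log(n/\delta)$ and expected time $\bigO(k^5\log k)$ per sample (Theorem~\ref{thm:main}).
The preprocessing succeeds with probability at least $1-\delta$.
When it does, all samples are independent and exactly uniform, however many are drawn.
\item The same index answers rooted queries. Given any node $v$, it returns a uniform $k$-subgraph containing $v$ within the same time bound.
\item Sublinear preprocessing cannot give such a result. An exact sampler whose preprocessing makes at most $m/10$ queries needs $\Omega(k^22^k)$ queries per sample (Theorem~\ref{thm:lower}).
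\end{itemize}
The gain has a price. Our preprocessing is slower than that of \ugs\ by a factor $k^{\bigO(k)}\log(n/\delta)$, and it may fail with probability $\delta$.
The results are theoretical, and we report no experiments.

Section~\ref{section:related} surveys earlier samplers and credits the tools we use.
Section~\ref{section:sampling} develops the algorithm and states the results, and Section~\ref{section:conclusion} lists open questions.
Appendix~\ref{section:proofs} contains the proofs.

\section{Related work}
\label{section:related}

Many samplers perform a random walk whose states are the $k$-subgraphs~\cite{guise} or the $(k-1)$-subgraphs~\cite{psrw} of the input.
Mixing times of such walks are bounded in~\cite{cc,abh,mg,ugs}.
For the walk he studies, Bressan~\cite{ugs} shows that the worst-case slowdown relative to the walk on the input graph is $(\Delta/\Delta_{\min})^{k-1}$, up to $k^{\bigO(k)}$ and logarithmic factors, where $\Delta_{\min}$ is the minimum degree.

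A second family grows a random tree and then applies rejection.
Bressan et al.~\cite{cc} use color coding~\cite{ayz} to draw a uniform colorful tree.
A subgraph is then proposed in proportion to its number of spanning trees, which ranges from $1$ to $k^{k-2}$.
\ugs\ orders the nodes by repeatedly deleting one of maximum degree, which balances the proposal probabilities within a factor $k^{\bigO(k)}$.
Its sublinear variant \textsc{Apx-Ugs}~\cite{ugs} and its streaming versions~\cite{stream1,stream2} keep this factor.
Blanca et al.~\cite{bcp} sample connected subgraphs of bounded-degree graphs exactly, but their subgraphs have a random size with exponentially decaying weight.

Our method belongs to the second family, and it shares with~\cite{mg} a recursion that removes one node at a time.
It uses several known ideas.
We keep nodes distinct by color coding~\cite{ayz}, and we assign a node to the first neighborhood that contains it, as Karp, Luby and Madras~\cite{klm} do for unions of sets.
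Our sketches combine coordinated samples~\cite{coordinated}, Horvitz--Thompson weights~\cite{ht} and Bloom filters~\cite{bloom}.
Growing a configuration from several candidates per step goes back to Rosenbluth and Rosenbluth~\cite{rosenbluth}.
Abo Khamis et al.~\cite{negation} eliminate negated relations from database queries by low-rank decompositions.
Their decompositions are exact and need bounded degree, whereas ours are approximate and hold for all graphs.
Our last correction step is a Bernoulli factory~\cite{ko,np}, built from a path-counting estimator in the style of~\cite{gms}.

\section{Subgraph sampling}
\label{section:sampling}

\subsection{Terminology and problem definition}

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and $m$ edges, and let $3\le k\le n$.
We write $N(v)$ for the set of neighbors of $v$, and $[j]=\{1,\dots,j\}$.
A \emph{$k$-subgraph} is a set of $k$ nodes that induces a connected graph.
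The set of all $k$-subgraphs is $V^{(k)}$, and $V^{(k)}_v$ consists of those that contain $v$.
For a function $\mu$ on $V$ and $F\subseteq V$, we put $\mu(F)=\sum_{u\in F}\mu(u)$.

\begin{problem}[Repeated uniform $k$-subgraph sampling]
\label{problem}
Given $G$ and $k$, build a read-only index from which one can draw any number of independent uniform elements of $V^{(k)}$, or of $V^{(k)}_v$ for a node $v$ given at query time.
\end{problem}

We use a RAM with words of $\bigO(k\log n)$ bits, which is enough to hold $|V^{(k)}|$.
Arithmetic operations and drawing a uniform integer from a range take unit time.
Charging instead for arithmetic on $\bigO(\log n)$-bit pieces multiplies our bounds by $\bigO(k^2)$.
The failure probability satisfies $2^{-n}\le\delta\le 1/2$.
We fix the parameters
\[
\theta=\frac1{8k},\quad
\lambda=\frac1{12k^2},\quad
\eta=\frac1{200k},\quad
L=\Bigl\lceil\frac{3\ln(1/\eta)}{\theta\lambda}\Bigr\rceil,\quad
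R=\frac{3kL^2}{\lambda\eta},\quad
K=50k^2 .
\]
Thus $L=\bigO(k^3\log k)$, and $R$ is an integer bounded by a polynomial in $k$.

\subsection{Overview}

A $k$-subgraph with a root and distinctly colored nodes has a unique breadth-first ordering.
In it, each node is adjacent to its parent and to no node that precedes the parent.
Dynamic programming handles the adjacency conditions, since they form a tree.
The non-adjacency conditions are the obstacle, because they make the number of choices for a node depend jointly on many earlier nodes.

We approximate this number by a sum of $\mathrm{poly}(k)$ terms, each a product of functions of single nodes.
This lets us eliminate the nodes one at a time.
The approximation has an additive error, and a counting argument shows that all these errors together cost only a constant factor.
We obtain a proposal distribution that is nearly uniform, but whose probabilities we cannot afford to compute.
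Running the proposal backwards, however, gives a coin whose bias is proportional to the proposal probability, and this is enough for an exact correction.
We use three elementary tools.

\block{Tables.}
After linear-time preprocessing, an alias table~\cite{alias} draws an item from a list with probability exactly proportional to its integer weight, in constant time.
After expected linear-time preprocessing, a hash table~\cite{fks} tests adjacency in constant time.

\block{Tail bound.}
Let $X$ be a nonnegative constant plus a sum of independent variables with values in $[0,\beta]$.
For $0<s\le1$ and $t>0$,
\begin{equation}
\label{eq:tail}
\max\bigl\{\Pr[X\ge(1+s)\E X+t],\ \Pr[X\le(1-s)\E X-t]\bigr\}\le e^{-st/(3\beta)} .
\end{equation}
Indeed, with $\xi=s\E X+t$, Bernstein's inequality gives the bound $\exp(-\xi^2/(2\beta\E X+2\beta \xi/3))$, and the denominator is at most $3\beta \xi/s$.

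\block{Inverting a coin.}
The next lemma divides by a probability that is accessible only through coin flips.

\begin{lemma}[Reciprocal coin]
\label{lem:coin}
Draw independent bits, each equal to $1$ with probability $\gamma>1/2$, until the ones outnumber the zeros.
If $t$ zeros were drawn, accept with probability $(2t+1)/(2t+4)$.
The overall acceptance probability is $1/(4\gamma)$, and the expected number of bits is $1/(2\gamma-1)$.
\end{lemma}

\subsection{Breadth-first templates}

Fix a coloring $\chi:V\to[K]$, and call a set \emph{colorful} if its nodes have distinct colors.
A \emph{template} $\tau=(c,p)$ consists of distinct colors $c_1,\dots,c_k\in[K]$ and parents $p(j)\in[j-1]$ for $2\le j\le k$, such that the pairs $(p(j),c_j)$ increase lexicographically with $j$.
There are at most $(Kk)^k$ templates.

For a tuple of nodes $x$, let $f_x(j)$ be the least $i<j$ with $x_j\in N(x_i)$, or $\infty$ if there is none.
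For $x\in V^\ell$ with $1\le\ell\le k$, define
\[
w_\tau(x)=\prod_{j=2}^{\ell}\omega_j(x),
\qquad
\omega_j(x)=
\begin{cases}
1&\text{if } f_x(j)=p(j),\\
6\lambda&\text{if } f_x(j)<p(j),\\
0&\text{otherwise.}
\end{cases}
\]
A tuple $x\in V^k$ \emph{matches} $\tau$ if $\chi(x_j)=c_j$ for all $j$.
It \emph{fits} $\tau$ if, in addition, $f_x(j)=p(j)$ for all $j\ge2$.
The entries of a matching tuple with $w_\tau(x)>0$ form a colorful $k$-subgraph.

Fitting tuples are true breadth-first orderings.
The weight $w_\tau$ also admits orderings in which some nodes are discovered late, at a penalty of $6\lambda$ for each such node.
Although the penalty is only polynomially small, these orderings add little in total.

\begin{lemma}[Weight of late discoveries]
\label{lem:bfs}
Let $S\in V^{(k)}_v$ be colorful.
Consider the pairs $(\tau,x)$ where $x$ is an ordering of $S$ that starts with $v$ and matches $\tau$.
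In exactly one of these pairs $x$ fits $\tau$, and
\[
\sum_{(\tau,x)}w_\tau(x)\le\Bigl(1+\frac1{2k}\Bigr)^{k-1}.
\]
\end{lemma}

\subsection{Neighborhood sketches}

Let $\mu:V\to\mathbb{Q}_{\ge0}$ be a weight function, and put $d(v)=\mu(N(v))$.
For a tuple $y=(y_1,\dots,y_\ell)$ with $1\le\ell<k$, let
\[
F(y)=N(y_\ell)\setminus\bigcup_{i<\ell}N(y_i),\qquad
a(y)=\mu(F(y)),\qquad
b(y)=\mu\Bigl(\bigcup_{i<\ell}N(y_i)\Bigr).
\]
So $a(y)$ is the weight of the nodes whose first neighbor in $y$ is $y_\ell$.

\block{Sketch.}
For each node $u$, draw $U_u\in(0,1)$ and $h(u)\in[R]$, all uniformly and independently.
Each node $v$ gets a small and a large sample of its neighbors,
\[
P(v)=\{u\in N(v): U_u\,d(v)<L\mu(u)\},\qquad
Q(v)=\{u\in N(v): \lambda U_u\,d(v)<L\mu(u)\}.
\]
Put $A_0(v)=4\lambda d(v)$ and $B_0(v)=1$. For $r\in[R]$, put
\[
A_r(v)=(1+3\theta)\sum_{u\in P(v),\ h(u)=r}\max\Bigl\{\mu(u),\frac{d(v)}L\Bigr\},
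\qquad
B_r(v)=\mathbf 1[\,r\notin h(Q(v))\,],
\]
except that $A_r(v)=0$ for all $r\in[R]$ if $|P(v)|>3L$.
These functions form the \emph{sketch} of $\mu$. Our estimate of $a(y)$ is
\[
\hat a(y)=\sum_{r=0}^R T_r(y),
\qquad\text{where}\qquad
T_r(y)=A_r(y_\ell)\prod_{i<\ell}B_r(y_i).
\]
Note that $\hat a(y)>0$ if and only if $d(y_\ell)>0$.

\block{Extension step.}
Suppose that $d(y_\ell)>0$, and let $\kappa=L\hat a(y)/d(y_\ell)$.
A \emph{candidate} is a node of $N(y_\ell)$ drawn with probability proportional to $\mu$.
The step $\textsc{Extend}(y)$ draws $L$ independent candidates and counts, with multiplicity, the number $s$ of them that lie in $F(y)$.
If $s>\kappa$, it fails.
Otherwise it returns each of these $s$ candidates with probability $1/\kappa$, and fails with the remaining probability.

The step $\textsc{Check}(y)$ draws $L-1$ independent candidates, and passes if at most $\kappa-1$ of them lie in $F(y)$.
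Let $g(y)$ be the probability that it passes, given the sketch.
Summing over the position of the returned candidate, we get for every $u\in F(y)$
\begin{equation}
\label{eq:extend}
\Pr[\textsc{Extend}(y)=u]=L\cdot\frac{\mu(u)}{d(y_\ell)}\cdot\frac{g(y)}{\kappa}=\frac{\mu(u)\,g(y)}{\hat a(y)} .
\end{equation}
This identity holds for every outcome of the sketch, accurate or not.

\begin{lemma}[Accuracy of a sketch]
\label{lem:sketch}
For every fixed $\mu$ and $y$, with expectations taken over the sketch,
\begin{enumerate}
\item[(i)] $\E\,\hat a(y)\le\bigl(1+\frac1{2k}\bigr)\bigl(a(y)+6\lambda\, b(y)\bigr)$;
\item[(ii)] if $d(y_\ell)>0$, then $\E\,g(y)\ge1-4\eta$.
\end{enumerate}
\end{lemma}

The error $6\lambda b(y)$ in (i) may be far larger than $a(y)$.
It is, however, exactly the weight that $w_\tau$ gives to a late discovery, so Lemma~\ref{lem:bfs} will absorb it.

\subsection{The index}

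\block{One copy.}
Draw a uniformly random coloring $\chi:V\to[K]$.
For each template $\tau=(c,p)$ we build a rooted tree, whose vertices we call \emph{cells}.
The root has level $k$ and the leaves have level $1$.
A cell $z$ of level $j$ stores functions $\psi^z_1,\dots,\psi^z_j:V\to\mathbb{Q}_{\ge0}$.
At the root, $\psi_i^z(v)=\mathbf 1[\chi(v)=c_i]$.

A cell $z$ of level $j\ge2$ also stores a sketch $(A_r,B_r)_r$ of $\mu_z:=\psi_j^z$, drawn with fresh randomness.
It has children $z_0,\dots,z_R$ of level $j-1$, defined by the pointwise products
\[
\psi_i^{z_r}=
\begin{cases}
\psi_i^z\,B_r&\text{if } i<p(j),\\
\psi_i^z\,A_r&\text{if } i=p(j),\\
\psi_i^z&\text{if } p(j)<i<j.
\end{cases}
\]
We write $T_{z,r}(x)$, $\hat a_z(x)$, $g_z(x)$, $\textsc{Extend}_z(x)$ and $\textsc{Check}_z(x)$ for the objects of this sketch at $y=(x_1,\dots,x_{p(j)})$.
For a cell $z$ of any level $j$, let $\Psi_z(x)=\prod_{i\le j}\psi_i^z(x_i)$.
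For $j\ge2$ the definitions give
\begin{equation}
\label{eq:step}
\Psi_{z_r}(x)=T_{z,r}(x)\prod_{i<j}\psi_i^z(x_i),
\qquad
\Psi_z(x)=\mu_z(x_j)\prod_{i<j}\psi_i^z(x_i).
\end{equation}
The \emph{mass} of the copy at a node $v$ is $Z(v)=\sum_z\psi_1^z(v)$, where $z$ ranges over the leaves of all its trees.

\begin{lemma}[Mass of one copy]
\label{lem:mass}
For every node $v$, we have $\E\,Z(v)\le e\,|V^{(k)}_v|$.
\end{lemma}

\block{Many copies.}
The index consists of $W=200\lceil\ln(n^k/\delta)\rceil$ independent copies.
Let $W'=9W/10$.
For each node $v$, let $I(v)$ be the set of the $W'$ copies with the smallest mass at $v$, with ties broken arbitrarily.
Let $Z^*(v)$ be the sum of their masses at $v$.

\subsection{Sketched subgraph sampling}

Algorithm~\ref{alg:pair} shows two ways to traverse the index.
\textsc{Propose} climbs from a leaf to a root and adds one node per level.
\textsc{Replay} is given a finished subgraph, descends from a root to a leaf, and returns one bit.

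\begin{algorithm}[t]
\small
\caption{Proposing a $k$-subgraph and replaying it}
\label{alg:pair}
\begin{algorithmic}[1]
\Function{Propose}{$v$}
  \State $z\gets$ a leaf of a copy in $I(v)$, drawn with probability $\psi^z_1(v)/Z^*(v)$
  \State $x_1\gets v$
  \For{$j=2,\dots,k$}
    \State $z\gets$ the parent of $z$
    \State $x_j\gets\textsc{Extend}_z(x)$; if this step fails, \textbf{return} failure
  \EndFor
  \State \textbf{return} $\{x_1,\dots,x_k\}$
\EndFunction
\Statex
\Function{Replay}{$v,S$}
  \State draw a copy uniformly from $I(v)$; if $S$ is not colorful in it, \textbf{return} $0$
  \State $(\tau,x)\gets$ the fitting pair of Lemma~\ref{lem:bfs}; \ $z\gets$ the root of the tree of $\tau$
  \For{$j=k,\dots,2$}
    \State if $\textsc{Check}_z(x)$ does not pass, \textbf{return} $0$
    \State $z\gets z_r$, where $r$ is drawn with probability $T_{z,r}(x)/\hat a_z(x)$
  \EndFor
  \State \textbf{return} $1$
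\EndFunction
\end{algorithmic}
\end{algorithm}

For $S\in V^{(k)}_v$, let $\gamma(v,S)$ be the probability that $\textsc{Replay}(v,S)$ returns $1$, given the index.
The two procedures are linked by an exact identity.

\begin{lemma}[Proposal probability]
\label{lem:dual}
Fix any outcome of the index and a node $v$ with $Z^*(v)>0$.
Both procedures are well defined, $\textsc{Propose}(v)$ either fails or returns an element of $V^{(k)}_v$, and for every $S\in V_v^{(k)}$,
\[
\Pr[\textsc{Propose}(v)=S]=\frac{W'\,\gamma(v,S)}{Z^*(v)} .
\]
\end{lemma}

Call the index \emph{good} if, for all $v\in V$ and all $S\in V^{(k)}_v$,
\[
Z^*(v)\le20e\,W'\,|V_v^{(k)}|
\qquad\text{and}\qquad
\gamma(v,S)\ge 8/9 .
\]

\begin{lemma}[Success of the preprocessing]
\label{lem:good}
The index is good with probability at least $1-\delta$.
In a good index, $Z^*(v)>0$ if and only if $V^{(k)}_v\ne\emptyset$.
\end{lemma}

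It remains to cancel the factor $\gamma(v,S)$, which we do with Lemma~\ref{lem:coin}.
The result is Algorithm~\ref{alg:sss}.
With a good index, a round that uses the node $v$ returns each $S\in V_v^{(k)}$ with probability
\begin{equation}
\label{eq:round}
\frac{W'\gamma(v,S)}{Z^*(v)}\cdot\frac1{4\gamma(v,S)}=\frac{W'}{4Z^*(v)}\ge\frac1{80e\,|V_v^{(k)}|} .
\end{equation}
This does not depend on $S$, and the round succeeds with constant probability.
We arrive at our main result.

\begin{algorithm}[t]
\small
\caption{Sketched subgraph sampling (\sss)}
\label{alg:sss}
\begin{algorithmic}[1]
\Require A good index for $G$ and $k$; optionally, a node $v$
\Ensure A uniform element of $V^{(k)}$, or of $V_v^{(k)}$ if $v$ is given
\Loop\Comment{one round}
  \State if no node was given, draw a new $v$ with probability proportional to $Z^*(v)$
  \State $S\gets\textsc{Propose}(v)$; on failure, start the next round
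  \State call $\textsc{Replay}(v,S)$ until it has returned more ones than zeros
  \State $t\gets$ the number of zeros returned
  \State with probability $(2t+1)/(2t+4)$, \textbf{return} $S$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Computational cost of \sss]
\label{thm:main}
The index can be built in expected time and space $k^{\bigO(k)}(n+m)\log(n/\delta)$.
With probability at least $1-\delta$ it has the following properties.
\begin{enumerate}
\item[(i)] If $V^{(k)}\neq\emptyset$, each call of \sss\ returns an exactly uniform element of $V^{(k)}$.
\item[(ii)] For every $v$ with $V_v^{(k)}\ne\emptyset$, each call with input $v$ returns an exactly uniform element of $V_v^{(k)}$.
\item[(iii)] Each call is independent of the earlier ones and takes expected time $\bigO(k^5\log k)$.
\end{enumerate}
\end{theorem}

In particular, the error does not accumulate over the samples.
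The entire infinite sequence of outputs is within total variation distance $\delta$ of a sequence of independent uniform samples.

\subsection{A lower bound for sublinear preprocessing}

\textsc{Apx-Ugs} preprocesses a dense graph without reading most of it, whereas \sss\ reads every edge.
For exact sampling in time polynomial in $k$, a constant fraction of the edges must be read.
We use the access model of~\cite{ugs}, in which a query asks for a degree, for the $i$-th neighbor of a node, or whether two nodes are adjacent.
Both phases may query the graph, and the index is read-only, as in Problem~\ref{problem}.

\begin{theorem}[Cost of sublinear preprocessing]
\label{thm:lower}
Fix $k\ge3$, let $n$ be even and sufficiently large, and let $m=\frac n2(\frac n2-1)$.
Suppose that an algorithm satisfies the following on every graph with $n$ nodes and $m$ edges.
Its preprocessing makes at most $m/10$ queries in expectation.
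With probability at least $0.9$, it produces an index from which the sampling phase returns an exactly uniform $k$-subgraph using at most $q$ queries in expectation.
Then $q\ge k(k-1)2^{k-5}$.
\end{theorem}

\subsection{Computational cost comparison}

Table~\ref{tab:cost} places \sss\ next to the earlier methods.
Only \sss\ has a bound per sample that is polynomial in $k$.
For $k=\Theta(\log n/\log\log n)$, for instance, its preprocessing takes polynomial time and a sample takes polylogarithmic time, while the factor $k^{\bigO(k)}$ in the other rows is a power of $n$.
For $k=o(\log n/\log\log n)$ and $\delta=1/n$, its preprocessing time is $(n+m)^{1+o(1)}$.
When only a few samples are needed, \ugs\ has the better total bound.

\begin{table}[t]
\centering
\small
\caption{Preprocessing and sampling costs. Approximate samplers are shown for constant error.
The mixing time of the lazy walk on $G$ is $t(G)$. The four middle rows are as stated in~\cite{ugs}.}
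\label{tab:cost}
\smallskip
\begin{tabular}{llll}
\toprule
Method & Preprocessing & Time per sample & Output\\
\midrule
{\small RSS}+~\cite{mg} & $\bigO(n+m)$ & $k^{\bigO(k)}(\Delta\log n)^{k-3}$ & approximate\\
Random walk~\cite{ugs} & none & $k^{\bigO(k)}t(G)(\Delta/\Delta_{\min})^{k-2}\log n$ & approximate\\
Color coding~\cite{cc} & $2^{\bigO(k)}(n+m)+k^{\bigO(k)}$ & $k^{\bigO(k)}$ & approximate\\
\textsc{Apx-Ugs}~\cite{ugs} & $\bigO(k^6n\log n)$ & $k^{\bigO(k)}$ & approximate\\
\ugs~\cite{ugs} & $\bigO(nk^2\log k+m)$ & $k^{\bigO(k)}\log\Delta$ & exact\\
\sss & $k^{\bigO(k)}(n+m)\log(n/\delta)$ & $\bigO(k^5\log k)$ & exact w.p.\ $1-\delta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{section:conclusion}

We have shown that the exponential cost of uniform $k$-subgraph sampling can be confined to a preprocessing phase that is near-linear in the size of the graph.
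After it, exactly uniform samples, with or without a prescribed node, take time polynomial in $k$.
We have also shown that such a preprocessing phase needs $\Omega(m)$ queries.
We do not know whether its factor $k^{\bigO(k)}$ can be lowered to $2^{\bigO(k)}$, or whether its failure probability can be removed, while keeping the time per sample polynomial.
The constant in our exponent is large, and a practical version would need much smaller sketches.

\appendix
\section*{\Large Appendix}

\section{Proofs}
\label{section:proofs}

\subsection{Lemma~\ref{lem:coin}: Reciprocal coin}

\begin{proof}
The case $\gamma=1$ is immediate, so let $\gamma<1$.
The number of ones minus the number of zeros is a simple random walk with drift $2\gamma-1>0$.
It reaches $1$ almost surely, after $1/(2\gamma-1)$ steps in expectation.
It does so with exactly $t$ zeros with probability $C_t\gamma^{t+1}(1-\gamma)^t$, where $C_t$ is the $t$-th Catalan number.
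These probabilities sum to $1$, and removing the term $t=0$ gives
\[
\sum_{t\ge0}C_{t+1}\gamma^{t+2}(1-\gamma)^{t+1}=1-\gamma .
\]
Since $(2t+1)/(2t+4)=C_{t+1}/(4C_t)$, the acceptance probability is
$\frac14\sum_{t\ge0}C_{t+1}\gamma^{t+1}(1-\gamma)^t=1/(4\gamma)$.
\end{proof}

\subsection{Lemma~\ref{lem:bfs}: Weight of late discoveries}

\begin{proof}
Take a pair $(\tau,x)$ with $w_\tau(x)>0$.
Call $x_j$ \emph{late} if $f_x(j)<p(j)$.
Encode the pair by the map $\sigma:S\setminus\{v\}\to S\cup\{*\}$, where $\sigma(x_j)=x_{p(j)}$ if $x_j$ is late and $\sigma(x_j)=*$ otherwise.

We show that $\sigma$ determines the pair.
Start with the list $(v)$.
In step $i=1,\dots,k-1$, let $u$ be the $i$-th node of the list.
Append, in increasing order of color, all unlisted $u'\in S$ such that either $\sigma(u')=u$, or $\sigma(u')=*$ and $u'\in N(u)$.

We claim that step $i$ appends exactly the nodes $x_j$ with $p(j)=i$, in increasing order of $j$.
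Assume this for the earlier steps.
As $p$ is nondecreasing, the current list is a prefix of $x$.
It contains $x_i$, because $i=1$ or $p(i)<i$. So $u=x_i$.
Every unlisted $x_j$ has $p(j)\ge i$.
If $x_j$ is late, it is appended exactly when $p(j)=i$.
If it is not late, its first neighbor in $x$ is $x_{p(j)}$, so it is adjacent to $x_i$ exactly when $p(j)=i$.
Nodes with the same parent are ordered by color in $\tau$, and the claim follows.

Hence $\sigma$ determines $x$ and $p$, and the colors of $x$ determine $c$.
The weight of the pair is $(6\lambda)^s$, where $s$ is the number of nodes not mapped to $*$.
Summing over all maps $\sigma$ bounds the total weight by $(1+6\lambda k)^{k-1}=(1+\frac1{2k})^{k-1}$.

A fitting pair has $\sigma\equiv *$, so there is at most one.
Breadth-first search of $G[S]$ from $v$, with the children of each node listed by color, produces one.
\end{proof}

\subsection{Lemma~\ref{lem:sketch}: Accuracy of a sketch}

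\begin{proof}
Write $a,b,F,\hat a$ for the values at $y$, and let $d=d(y_\ell)$ and $P=P(y_\ell)$.
If $d=0$, then $\hat a=0$ and there is nothing to prove. Let $d>0$.

A node $u\in N(y_\ell)$ lies in $P$ with probability $\min\{1,L\mu(u)/d\}$.
The variables
\[
X_u=\max\{\mu(u),d/L\}\cdot\mathbf 1[u\in P],\qquad u\in N(y_\ell),
\]
are therefore independent with $\E X_u=\mu(u)$.
Each of them is constant or takes values in $[0,d/L]$.
Also, $\E|P|\le L$ and $\E|Q(y_i)|\le L/\lambda$ for all $i$.
Let $X=\sum_{u\in F}X_u$, so that $\E X=a$.
Let $Y$ be the sum of $X_u$ over the $u\in N(y_\ell)$ with $h(u)\notin\bigcup_{i<\ell}h(Q(y_i))$.
By the definition of the sketch,
\begin{equation}
\label{eq:ahat}
\hat a\le4\lambda d+(1+3\theta)Y,\qquad\text{with equality if }|P|\le3L .
\end{equation}

(i) Suppose first that $\lambda d(y_i)\le d$ for all $i<\ell$.
If $u\in P\cap N(y_i)$ for some $i<\ell$, then $\lambda U_ud(y_i)\le U_ud<L\mu(u)$.
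So $u\in Q(y_i)$, and $u$ does not contribute to $Y$.
Thus $Y\le X$ and $\E Y\le a$.
Otherwise some $i<\ell$ has $d<\lambda d(y_i)\le\lambda b$, and $\E Y\le d\le\lambda b$.
In both cases $\E Y\le a+\lambda b$.
Using~\eqref{eq:ahat}, $d\le a+b$ and $1+3\theta\le2$, we get
\[
\E\hat a\le(1+3\theta+4\lambda)\,a+6\lambda b .
\]
For $k\ge3$ we have $3\theta+4\lambda\le\frac3{8k}+\frac1{9k}<\frac1{2k}$, which proves (i).

(ii) Each of the following three events has probability at most $\eta$.
\begin{itemize}
\item $|P|>3L$. By~\eqref{eq:tail} with $s=\beta=1$ and $t=L$, its probability is at most $e^{-L/3}\le\eta$.
\item $X<(1-\theta)a-\lambda d$. By~\eqref{eq:tail} with $\beta=d/L$, its probability is at most $e^{-\theta\lambda L/3}\le\eta$.
\item $|P|\le3L$, and $h(u)=h(u')$ for some $u\in P\cap F$ and $u'\in\bigcup_{i<\ell}Q(y_i)$.
Here $u\ne u'$ by the definition of $F$, and $h$ is independent of the sets $P$ and $Q(y_i)$.
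So the probability is at most $3L\cdot(kL/\lambda)/R=\eta$.
\end{itemize}
If none of them occurs, then $Y\ge X$, and~\eqref{eq:ahat} gives
\[
\hat a\ge4\lambda d+(1+3\theta)\bigl((1-\theta)a-\lambda d\bigr)\ge(1+\theta)a+2\lambda d .
\]
Since $\lambda L\ge1$, it follows that $\kappa-1\ge(1+\theta)La/d+\lambda L$.
The number of candidates of $\textsc{Check}(y)$ that lie in $F$ is binomial with mean at most $La/d$.
By~\eqref{eq:tail}, it exceeds $\kappa-1$ with probability at most $e^{-\theta\lambda L/3}\le\eta$.
Hence $\E g(y)\ge(1-3\eta)(1-\eta)\ge1-4\eta$.
\end{proof}

\subsection{Lemma~\ref{lem:mass}: Mass of one copy}

\begin{proof}
Fix the coloring. For a template $\tau$ and $j\in[k]$, let
\[
M_j(\tau)=\sum_{z}\ \sum_{x\in V^j,\ x_1=v}w_\tau(x)\,\Psi_z(x),
\]
where $z$ ranges over the cells of level $j$ in the tree of $\tau$.
Then $Z(v)=\sum_\tau M_1(\tau)$.

Let $j\ge2$, and condition on all sketches of levels above $j$.
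This fixes the functions $\psi_i^z$ of every cell $z$ of level $j$, while the randomness of its sketch is still fresh.
Take $x\in V^{j-1}$, and let $y=(x_1,\dots,x_{p(j)})$.
For the weight function $\mu_z$, the definition of $\omega_j$ gives
\[
a(y)+6\lambda b(y)=\sum_{u\in V}\omega_j(x,u)\,\mu_z(u).
\]
By~\eqref{eq:step} and Lemma~\ref{lem:sketch}(i),
\[
\E\sum_{r=0}^R\Psi_{z_r}(x)=\E\,\hat a_z(x)\prod_{i<j}\psi_i^z(x_i)
\le\Bigl(1+\frac1{2k}\Bigr)\sum_{u\in V}\omega_j(x,u)\,\Psi_z(x,u).
\]
Multiply by $w_\tau(x)$, sum over $z$ and over $x$ with $x_1=v$, and remove the conditioning.
This gives $\E M_{j-1}(\tau)\le(1+\frac1{2k})\E M_j(\tau)$.

At the root, $\Psi_z(x)$ is the indicator that $x$ matches $\tau$.
So Lemma~\ref{lem:bfs} gives $\sum_\tau M_k(\tau)\le(1+\frac1{2k})^{k-1}|V_v^{(k)}|$.
Altogether, $\E Z(v)\le(1+\frac1{2k})^{2k-2}|V_v^{(k)}|\le e|V_v^{(k)}|$.
\end{proof}

\subsection{Lemma~\ref{lem:dual}: Proposal probability}

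\begin{proof}
Both procedures keep $\Psi_z(x)>0$ for the current cell $z$ between iterations.
This holds initially, by the choice of the leaf in \textsc{Propose} and because $x$ matches $\tau$ in \textsc{Replay}.
Let $z$ have level $j\ge2$.

Suppose that \textsc{Propose} moves from $z_r$ to $z$.
By~\eqref{eq:step}, $T_{z,r}(x)>0$.
So $\hat a_z(x)>0$, and the extension step is defined.
A returned node has $\mu_z(x_j)>0$, so $\Psi_z(x)>0$.
It also satisfies $f_x(j)=p(j)$.
At the root, positivity means that $x$ matches the template.
Hence a completed tuple fits the template, and its entries form an element of $V_v^{(k)}$.

Suppose that \textsc{Replay} is at $z$.
Then $\mu_z(x_j)>0$ and $x_j\in N(x_{p(j)})$.
So $\hat a_z(x)>0$, and the iteration is defined.
The chosen child has $T_{z,r}(x)>0$, so $\Psi_{z_r}(x)>0$.
This argument does not use the assumption $Z^*(v)>0$, and it applies to every copy.

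Now fix $S\in V_v^{(k)}$.
For any copy $i$, let $\gamma_i(v,S)$ be the probability that $\textsc{Replay}(v,S)$ returns $1$ when it is run on that copy.
Then
\begin{equation}
\label{eq:avg}
W'\gamma(v,S)=\sum_{i\in I(v)}\gamma_i(v,S).
\end{equation}
It suffices to show that, for $i\in I(v)$, \textsc{Propose} starts in copy $i$ and returns $S$ with probability $\gamma_i(v,S)/Z^*(v)$.

If $S$ is not colorful in copy $i$, both quantities are zero.
Otherwise let $(\tau,x)$ be the unique fitting pair.
In this copy, \textsc{Propose} can return $S$ only by building $x$ in the tree of $\tau$.
Consider a path $z^1,\dots,z^k$ from a leaf to the root of this tree, where $z^{j-1}$ is the child of $z^j$ with index $r_j$.
If some $T_{z^j,r_j}(x)$ is zero, then \textsc{Propose} cannot build $x$ along this path, and \textsc{Replay} cannot follow it.
Otherwise all $\Psi_{z^j}(x)$ are positive, and~\eqref{eq:step} gives
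$\Psi_{z^{j-1}}(x)\,\mu_{z^j}(x_j)=\Psi_{z^j}(x)\,T_{z^j,r_j}(x)$.
Multiplying over $j$ and using $\Psi_{z^k}(x)=1$, we get
\[
\psi_1^{z^1}(v)\prod_{j=2}^k\mu_{z^j}(x_j)=\prod_{j=2}^kT_{z^j,r_j}(x).
\]
By~\eqref{eq:extend}, \textsc{Propose} starts at $z^1$ and builds $x$ with probability
\[
\frac{\psi_1^{z^1}(v)}{Z^*(v)}\prod_{j=2}^k\frac{\mu_{z^j}(x_j)\,g_{z^j}(x)}{\hat a_{z^j}(x)}
=\frac1{Z^*(v)}\prod_{j=2}^k g_{z^j}(x)\,\frac{T_{z^j,r_j}(x)}{\hat a_{z^j}(x)} .
\]
The last product is the probability that \textsc{Replay}, run on copy $i$, follows this path and returns $1$.
Summing over the paths completes the proof.
\end{proof}

\subsection{Lemma~\ref{lem:good}: Success of the preprocessing}

\begin{proof}
Fix $v$.
By Lemma~\ref{lem:mass} and Markov's inequality, a copy has mass greater than $20e|V_v^{(k)}|$ at $v$ with probability at most $1/20$.
(If $V_v^{(k)}=\emptyset$, the mass is zero almost surely.)
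By Hoeffding's inequality, this happens for more than $W/10$ copies with probability at most $e^{-2W/20^2}=e^{-W/200}$.
Otherwise no such copy is in $I(v)$, and $Z^*(v)\le20eW'|V_v^{(k)}|$.

Next fix $S\in V_v^{(k)}$, and run $\textsc{Replay}(v,S)$ on a newly drawn copy.
The set $S$ fails to be colorful with probability at most $\binom k2/K\le0.01$.
Reveal the sketch of a cell only when the procedure reaches it.
At that moment the tuple $x$ and the function $\mu_z$ are already determined, and the randomness of the sketch is independent of everything revealed so far.
By Lemma~\ref{lem:sketch}(ii), the check at this cell fails with conditional probability at most $4\eta$.
Hence
\[
\E\,\gamma_i(v,S)\ge1-0.01-4k\eta=0.97 .
\]
The $W$ variables $\gamma_i(v,S)\in[0,1]$ are independent, since each depends only on its own copy.
By Hoeffding's inequality, their sum is below $0.9W$ with probability at most $e^{-2(0.07)^2W}\le e^{-W/200}$.
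Otherwise the sum over $I(v)$ is at least $0.8W$, whichever $W/10$ copies are left out.
Then~\eqref{eq:avg} gives $\gamma(v,S)\ge8/9$.

We have considered at most $n+k\binom nk\le n^k$ events.
So the index fails to be good with probability at most $n^ke^{-W/200}\le\delta$.

Finally, let the index be good.
If $V_v^{(k)}=\emptyset$, then $Z^*(v)=0$ by definition of goodness.
If $S\in V_v^{(k)}$, then $\textsc{Replay}(v,S)$ can reach a leaf $z$.
This leaf has $\psi_1^z(v)=\Psi_z(x)>0$, so $Z^*(v)>0$.
\end{proof}

\subsection{Theorem~\ref{thm:main}: Computational cost of \sss}

\begin{proof}
\emph{Size of the numbers.}
Let $H=24k^2L$.
Suppose that the values of $\mu$ are integer multiples of $H^{-s}$ and at most $(5n)^s$.
Then the values of each $A_r$ are integer multiples of $H^{-s-1}$.
They are at most $(5n)^{s+1}$, because the cutoff $|P(v)|\le 3L$ gives $A_r(v)\le(1+3\theta)\cdot4d(v)\le5d(v)$.
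For a cell $z$ of level $j$ and $i\le j$, let $s_i$ be the number of positions greater than $j$ whose chain of parents in the template first meets $[j]$ at $i$.
Passing to a child replaces $s_{p(j)}$ by $s_{p(j)}+s_j+1$.
By induction, the values of $\psi_i^z$ are integer multiples of $H^{-s_i}$ and at most $(5n)^{s_i}$.
As $s_i<k$, all weights and their sums become integers of $\bigO(k\log n)$ bits after scaling by $H^k$.
The reals $U_u$ are only compared with rationals that do not depend on them.
We generate their binary digits on demand, which takes expected constant time per comparison.

\emph{Preprocessing.}
The index has at most $2W(Kk)^k(R+1)^{k-1}=k^{\bigO(k)}\log(n/\delta)$ cells.
In each cell we tabulate the functions $\psi_i^z$.
In a cell of level at least $2$ we also tabulate $d$, $A_r$ and $B_r$.
For each node $v$ with $d(v)>0$ we store the list of the at most $3L+1$ indices $r$ with $A_r(v)>0$, and an alias table for $\mu_z$ on $N(v)$.
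This takes expected time $\mathrm{poly}(k)\,(n+m)$ per cell.
For each node $v$ we then find $I(v)$ by linear-time selection, and we build an alias table for the first step of $\textsc{Propose}(v)$ if $Z^*(v)>0$.
Finally, we build an alias table for the weights $Z^*(v)$, a hash table of the edges, and for each copy an array of its roots indexed by $(c,p)$.
The total is $k^{\bigO(k)}(n+m)\log(n/\delta)$.

\emph{Uniformity.}
By Lemma~\ref{lem:good} the index is good with probability at least $1-\delta$. Assume that it is.
By Lemmas~\ref{lem:coin} and~\ref{lem:dual}, equation~\eqref{eq:round} holds.
So a round with a given node $v$ returns all elements of $V_v^{(k)}$ with equal probability, and it succeeds with probability at least $1/(80e)$.

If no node is given, let $Z^*=\sum_vZ^*(v)$.
A round returns $S\in V^{(k)}$ with probability
\[
\sum_{v\in S}\frac{Z^*(v)}{Z^*}\cdot\frac{W'}{4Z^*(v)}=\frac{kW'}{4Z^*},
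\]
which does not depend on $S$.
Since $Z^*\le20eW'\sum_v|V_v^{(k)}|=20eW'k|V^{(k)}|$, the round again succeeds with probability at least $1/(80e)$.
Rounds use fresh randomness and do not change the index.
This proves (i), (ii) and the independence of the calls.

\emph{Time per sample.}
At one cell, the nonzero terms $T_{z,r}(x)$ and their sum are computed in time $\bigO(kL)$ from the list stored for $x_{p(j)}$.
Drawing at most $L$ candidates and testing each for adjacency with fewer than $k$ nodes also takes time $\bigO(kL)$.
The fitting pair of a given set is found in time $\bigO(k^2)$.
So \textsc{Propose} and \textsc{Replay} take time $\bigO(k^2L)$.
By Lemma~\ref{lem:coin}, a round calls \textsc{Replay} at most $9/7$ times in expectation.
The expected number of rounds is at most $80e$.
By Wald's identity, a call of \sss\ takes expected time $\bigO(k^2L)=\bigO(k^5\log k)$.
\end{proof}

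\subsection{Theorem~\ref{thm:lower}: Cost of sublinear preprocessing}

\begin{proof}
We hide one edge switch in a fixed graph, a standard device in query lower bounds (see, e.g.,~\cite{er}).
Let $s=n/2$ and $M=\binom s2=m/2$.
Let $G_0$ be the disjoint union of two cliques, on $\{1,\dots,s\}$ and on $\{1',\dots,s'\}$.
For a pair $\alpha=\{u,v\}\subseteq[s]$, obtain $G_\alpha$ by replacing the edges $uv$ and $u'v'$ with $uv'$ and $u'v$, in the same positions of the adjacency lists.
A query \emph{touches} $\alpha$ if its answers in $G_0$ and $G_\alpha$ differ.
Each query touches at most one of the $M$ pairs.

Call a set \emph{crossing} if it meets both cliques.
No $k$-subgraph of $G_0$ is crossing.
In $G_\alpha$, adding any $k-2$ nodes outside $\{u,v,u',v'\}$ to $\{u,v'\}$ or to $\{u',v\}$ gives a crossing $k$-subgraph.
At most $2\binom sk$ of its $k$-subgraphs are not crossing.
So a uniform $k$-subgraph of $G_\alpha$ is crossing with probability at least
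\[
\pi=\frac{\binom{2s-4}{k-2}}{\binom{2s-4}{k-2}+\binom sk}=(1+o(1))\,\frac{k(k-1)2^{k-2}}{s^2}
\qquad(s\to\infty).
\]

Draw $\alpha$ uniformly, and run the preprocessing on $G_0$ and on $G_\alpha$ with the same random bits.
Call an index \emph{valid} for a graph if it has the property in the theorem.
Consider four events.
\begin{itemize}
\item The index built on $G_0$ is not valid for $G_0$. This has probability at most $0.1$.
\item The index built on $G_\alpha$ is not valid for $G_\alpha$. This has probability at most $0.1$.
\item The preprocessing on $G_0$ touches $\alpha$. This has probability at most $(m/10)/M=0.2$.
\item The index built on $G_0$ is valid, and with it the sampling phase on $G_0$ touches $\alpha$ with probability greater than $2q/M$.
By Markov's inequality over $\alpha$, this has probability at most $0.5$.
\end{itemize}
The bounds sum to $0.9$, so some choice of $\alpha$ and of the preprocessing bits avoids all four events.
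For this choice the two indexes are identical and valid.

Run the sampling phase on both graphs with the same random bits.
The runs coincide unless the run on $G_0$ touches $\alpha$, and that run almost surely returns a set that is not crossing.
Hence $\pi\le2q/M$.
This gives $q\ge(1+o(1))\,k(k-1)2^{k-4}$, which is at least $k(k-1)2^{k-5}$ for large $n$.
\end{proof}

\end{document}
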